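\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bb}{\bar\beta}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}_1}
\newcommand{\wt}{\widetilde}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[The horizon of uniqueness in the control of epidemics]
{The horizon of uniqueness in the optimal control of compartmental epidemics\\ with a small initial infection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49K15, 49K40, 92D30}
\keywords{Optimal Control, Uniqueness, Compartmental Epidemics}

\begin{document}

\begin{abstract}
We consider the optimal control of the transmission rates in an epidemic with $n$ infected classes and control cost $\sum_iC_iu_i^{q_i}$. Freddi proved that the optimal solution is unique on short time horizons when $1<q_i\le2$, and left longer horizons open. We determine how long uniqueness lasts when the epidemic has a growth rate $\lambda>0$ and the initial infected fraction $\ep$ is small. We assume that every infected class is reachable and transient, and that the state cost lies in a class containing the nonconstant polynomials with nonnegative coefficients. The weights and the exponents $q_i>1$ are arbitrary. Let $L=\lambda^{-1}\log(1/\ep)$ and let $q$ be the largest exponent. If immunity is permanent or the disease causes deaths, uniqueness first fails at a horizon $L+(a+o(1))L^{1-1/q}$, and we identify the constant $a>0$. In the remaining case it lasts beyond $L+aL^{1-1/q}$ for every fixed $a$. For $q_i\le2$ and state costs with a Lipschitz gradient we also give a uniqueness criterion for arbitrary data. It covers all horizons when the epidemic is subcritical and the initial infection is small.
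\end{abstract}

\maketitle

\section{Introduction}

Optimal control problems for the epidemic models that descend from Kermack and McKendrick \cite{KMK} are not convex, even when the cost is strictly convex, because the incidence is a product of states and controls. Uniqueness of the optimal solution is therefore delicate. It is known for some SIR problems whose solution can be described explicitly, such as the minimization of the final size \cite{BD} or of a linear cost under an intensive care constraint \cite{AFG}. For smooth control-affine problems with a uniformly convex control cost, it holds for a generic terminal cost and almost every initial state \cite[Theorem 2.1]{BN}. For a given superlinear cost and given data, the usual tool is the argument of Fister, Lenhart and McNally \cite{FLM}, which requires a short time horizon.

Freddi \cite{F} carried this argument over to the system
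\begin{equation}\label{state}
\begin{cases}
\dot s=-s\,(\bb-u)\cdot x+\rho r\\
\dot x=s\,\big((\bb-u)\cdot x\big)\,\ee+Mx\\
\dot r=\sigma\cdot x-\rho r
\end{cases}
\end{equation}
with the cost
\begin{equation}\label{cost}
J_T(u)=\int_0^T\Big(\nu(t,x)+\sum_{i=1}^nC_iu_i^{q_i}\Big)dt.
\end{equation}
Here $\ee=(1,0,\dots,0)$ and
\begin{itemize}
\item $s$ and $r$ are the susceptible and recovered fractions, while $x\in\R^n$ lists the exposed and infected classes;
\item $\bb$ is the vector of the uncontrolled transmission rates, and the control $u$ is their reduction;
\item the matrix $M$ governs the passage through the infected classes, $\sigma$ is the vector of recovery rates, and $\rho$ is the rate of loss of immunity.
\end{itemize}
The SIR, SIRS, SEIR and SEIRS models are special cases. Theorem 5.2 of \cite{F} states that the optimal solution is unique if $q_i\in(1,2]$, the gradient of $\nu$ is Lipschitz and $T$ is small enough. Uniqueness for every $T$ is posed as an open problem in \cite[Remark 5.3]{F}.

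There is numerical evidence against uniqueness in related lockdown models. Caulkins et al.\ \cite{Caulkins} found parameters at which very different policies are equally good. Cianfanelli et al.\ \cite{Cianfanelli} observed that the optimal SIR policy passes from suppression to mitigation as the horizon grows. Two optimal solutions also occur in a linearized SEIR problem with a linear objective and prescribed endpoints \cite[Proposition 3.2]{Sheffield}. These works do not determine how far uniqueness extends for \eqref{state}--\eqref{cost}.

Our main result, Theorem \ref{main}, determines this asymptotically for a supercritical epidemic that starts from a small infected fraction $\ep$. It requires that every infected class be reachable and transient, and that $\nu$ be time independent and satisfy a positivity and a monotonicity condition, which hold for the usual linear and quadratic costs. The number of classes, the weights $C_i$ and the exponents $q_i>1$ are arbitrary. If $(0,T_\ep)$ is the largest initial interval of horizons on which the optimal solution is unique, then
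\begin{equation}\label{intro}
T_\ep=L+\Big(\frac G\lambda\,V^{1/q}+o(1)\Big)L^{1-1/q},\qquad L=\frac1\lambda\log\frac1\ep .
\end{equation}
Here $\lambda$ is the initial growth rate, $q$ is the largest exponent of a control that is not forced to vanish, $G$ is an explicit constant, and $V$ is the limit of the optimal cost of the whole epidemic. If immunity is permanent or the disease causes deaths, then $V$ is finite and there are two optimal solutions for $T=T_\ep$. The problem of \cite{F} thus has a negative answer. In the remaining case $V=+\infty$, and \eqref{intro} means that $(T_\ep-L)/L^{1-1/q}\to+\infty$.

The main work lies in proving uniqueness all the way up to $T_\ep$. As in \cite{FLM,F}, we compare two solutions of the optimality system. An estimate of their difference, however, gives a contraction only for horizons shorter than $L$. We estimate their \emph{ratio} instead, and show that the solution with more infections at the final time must use the larger control at all times, which is impossible. Ratios also remove the restriction $q_i\le2$, since the optimal control law is Lipschitz on a logarithmic scale for every exponent.

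Two further results hold for general initial data. Theorem \ref{general} has the hypotheses of \cite[Theorem 5.2]{F} and replaces the smallness of $T$ by a quantitative condition. For a subcritical epidemic with a small initial infection this condition holds for every $T$. Theorem \ref{short} extends the short-horizon result to all exponents $q_i>1$, for the models and costs of the main theorem, with no condition on the growth rate.

Section \ref{sec:oc} recalls the optimality conditions and Section \ref{sec:gen} contains Theorem \ref{general}. In Section \ref{sec:small} we state the main theorem and estimate the cost of the competing policies. The comparison of ratios is made in Section \ref{sec:uni}, and the proof is completed in Section \ref{sec:proof}.

\section{The control problem and its optimality conditions}\label{sec:oc}

Inequalities between vectors or matrices are meant entrywise, $|\cdot|$ is the $\ell^1$ norm and $\one=(1,\dots,1)$. We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ for $f\lesssim g\lesssim f$. The constant $C$ may change from line to line, and its dependence is specified in each section.

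Throughout, $M=(m_{il})$ is lower triangular with nonnegative entries off the diagonal. We assume $\rho\ge0$, $\sigma\ge0$ and $\bb\ge0$, and that the vector of death rates
$$
\mu:=-M^\top\one-\sigma
$$
is nonnegative. Controls are measurable functions with $0\le u\le\bar u$, where $0\le\bar u\le\bb$. The initial data $(s_0,x_0,r_0)$ are nonnegative, with $s_0+|x_0|+r_0\le1$ and $x_{01}>0$. In \eqref{cost}, $C_i>0$, $q_i>1$, and $\nu\ge0$ is of class $C^1$ on $[0,T]\times[0,1]^n$. We set
$$
\beta=\bb-u,\qquad j=s\,\beta\cdot x,\qquad A=M+\ee\bb^\top,\qquad \cE_t(u)=\int_0^t\sum_iC_iu_i^{q_i}\,d\tau .
$$

We use the following standard facts, for which see \cite[Sections 2--5]{F}. The normalization of the coefficients and the positivity of $\bar u_i$ assumed there play no role in them. Every control generates a unique trajectory. It is nonnegative and satisfies $s+|x|+r\le1$ and $x_1>0$, and $s>0$ if $s_0>0$. Weak* convergence of the controls and convergence of the data imply uniform convergence of the states on bounded intervals, and the cost is lower semicontinuous under this convergence. Hence an optimal control exists. By Pontryagin's theorem, each optimal control has Lipschitz costates $(p_s,p,p_r)$, vanishing at $T$, such that
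\begin{equation}\label{adj}
\begin{cases}
\dot p_s=-\eta\,\beta\cdot x\\
\dot p=-\nabla\nu-\eta s\beta-M^\top p-p_r\sigma\\
\dot p_r=-\rho(p_s-p_r)
\end{cases}
\qquad\text{where }\eta:=p_1-p_s,
\end{equation}
and
\begin{equation}\label{law}
u_i=\min\Big\{\Big(\frac{\psi_i^+}{q_iC_i}\Big)^{\frac1{q_i-1}},\bar u_i\Big\},\qquad \psi:=\eta sx .
\end{equation}
Here $\nabla$ is the gradient in $x$. The use of the variable $\eta$ goes back to \cite{Behncke}.

Let $U(\tau,t)$, $\tau\ge t$, be the evolution operator of $\dot y=(M+s\ee\beta^\top)y$. By comparison, $0\le U(\tau,t)\le e^{(\tau-t)A}$. System \eqref{adj} gives
\begin{equation}\label{int}
\begin{gathered}
p_s(t)=\int_t^T(\eta\,\beta\cdot x+f_s)\,d\tau,\qquad
p_r(t)=\int_t^T\rho e^{-\rho(\tau-t)}p_s\,d\tau,\\
p_1(t)=\int_t^T(f-p_ss\beta+p_r\sigma)\cdot U(\tau,t)\ee\,d\tau,
\end{gathered}
\end{equation}
with $f_s=0$ and $f=\nabla\nu$. Other forcing terms $f_s,f$ will be needed below.

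Finally, \eqref{state} can be read as a linear system with input $j$. Its matrix has nonnegative entries off the diagonal and nonpositive column sums, so it generates a contraction semigroup in $\ell^1$. The distance $\Delta=|\wt s-s|+|\wt x-x|+|\wt r-r|$ between two trajectories therefore satisfies
\begin{equation}\label{contr}
\Delta(t')\le\Delta(t)+2\int_t^{t'}|\wt j-j|\,d\tau\qquad(t\le t').
\end{equation}

\section{A uniqueness criterion for arbitrary initial data}\label{sec:gen}

\begin{theorem}\label{general}
Let $q_i\in(1,2]$ for all $i$, and let $\nabla\nu$ be bounded by $\ell$ and $\ell$-Lipschitz in $x$. Let $\Lambda\ge1$ and $\lambda\in\R$ satisfy $|e^{tA}|\le\Lambda e^{\lambda t}$ for $t\ge0$. There is $c>0$, independent of $T$ and of the initial data and depending on $\nu$ only through $\ell$, such that the optimal solution is unique in each of the following cases:
\begin{enumerate}
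\item $\lambda\ge0$ and $|x_0|\,(1+T)\int_0^Te^{\lambda t}dt\le c$;
\item $\lambda<0$ and $|x_0|\le c$, with $T$ arbitrary.
\end{enumerate}
\end{theorem}

\begin{proof}
Constants have the same dependence as $c$. Put $(\lambda',\Xi)=(\lambda,1+T)$ in the first case and $(\lambda',\Xi)=(\lambda/2,1)$ in the second. Set
$$
X(t)=|x_0|e^{\lambda't},\qquad \theta(t)=\int_0^{T-t}e^{\lambda'\tau}d\tau,\qquad I=\int_0^TX\,dt .
$$
It suffices to prove uniqueness when $\Xi I$ is small. We have $|x|\lesssim X\lesssim1$, $\theta X\le I$ and
\begin{equation}\label{conv}
\int_0^te^{\lambda(t-\tau)}X(\tau)\,d\tau\lesssim\Xi X(t),\qquad
\int_t^Te^{\lambda(\tau-t)}\theta(\tau)\,d\tau\lesssim\Xi\,\theta(t).
\end{equation}
For $\lambda\ge0$ the last inequality follows from $e^{\lambda(\tau-t)}\theta(\tau)\le\theta(t)$.

We claim that a Lipschitz solution of \eqref{int} satisfies
\begin{equation}\label{lin}
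|f|\le a(1+\theta/\Xi),\quad|f_s|\le a\theta X\qquad\Longrightarrow\qquad|\eta|\lesssim a\theta .
\end{equation}
Indeed, $P=\sup|\eta|/\theta$ is finite. Since $\theta$ decreases, $|p_s|+|p_r|\lesssim(P+a)I\theta$. Then \eqref{conv} gives $|p_1|\lesssim a\theta+(P+a)\Xi I\theta$. Thus $P\lesssim a+(P+a)\Xi I$, and the claim follows.

Take two optimal solutions and let $D=\|\wt u-u\|_\infty+\|\wt s-s\|_\infty$. By \eqref{lin}, $|\eta|+|\wt\eta|\lesssim\theta$. Variation of constants gives
\begin{equation}\label{duh}
\wt x(t)-x(t)=\int_0^t\wt U(t,\tau)\ee\;(\wt s\wt\beta-s\beta)\cdot x\,d\tau ,
\end{equation}
so $|\wt x-x|\lesssim\Xi DX$. The same bound then holds for $|\wt j-j|$, and \eqref{contr} yields $|\wt s-s|\lesssim\Xi ID$. The difference of the costates solves \eqref{int} with
$$
f=\nabla\nu(t,\wt x)-\nabla\nu(t,x)+\wt\eta\,(\wt s\wt\beta-s\beta),\qquad
f_s=\wt\eta\,(\wt\beta\cdot\wt x-\beta\cdot x).
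$$
We can apply \eqref{lin} with $a=C\Xi D$. We obtain $|\wt\eta-\eta|\lesssim\Xi D\theta$, and so $|\wt\psi-\psi|\lesssim\Xi D\theta X\le\Xi ID$. Since $q_i\le2$, the law \eqref{law} is a Lipschitz function of $\psi$. Hence $D\lesssim\Xi ID$, which forces $D=0$.
\end{proof}

Since $|x_0|\le1$, the first case contains \cite[Theorem 5.2]{F}. To interpret $\lambda$, we assume from now on that every infected class is transient and reachable, and that some control is available:
\begin{itemize}
\item[(A1)] $m_{ii}<0$ for all $i$; for each $i\ge2$ there is $l<i$ with $m_{il}>0$; and $\bar u\ne0$.
\end{itemize}
Then $e^{tM}$ decays exponentially, and all entries of $e^{tM}\ee$ are positive for $t>0$. We recall the classical construction of the growth rate (see \cite{DH}). For $\operatorname{Re}z\ge0$ let
$$
\cR(z)=\bb\cdot(z-M)^{-1}\ee=\int_0^\infty e^{-zt}\,\bb\cdot e^{tM}\ee\,dt .
$$
The basic reproduction number is $\cR_0=\cR(0)$. We have $\det(z-A)=(1-\cR(z))\det(z-M)$, and $\cR$ is the Laplace transform of a positive function. If $\cR_0<1$, all eigenvalues of $A$ therefore have negative real part. If $\cR_0\ge1$, the equation $\cR(\lambda)=1$ has exactly one root $\lambda\ge0$. It is a simple eigenvalue of $A$, and all the others have smaller real part.

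\begin{remark}\label{three}
Let $|x_0|$ be small. Theorem \ref{general} gives uniqueness for every $T$ if $\cR_0<1$, and for $T\le c'|x_0|^{-1/2}$, with some $c'>0$, if $\cR_0=1$. If $\cR_0>1$ it gives uniqueness for $\lambda T\le\log(1/|x_0|)-\log\log(1/|x_0|)-C$.
\end{remark}

\section{Supercritical epidemics with a small initial infection}\label{sec:small}

We make two assumptions on the state cost.
\begin{itemize}
\item[(A2)] $\nu$ does not depend on $t$, $\nu(0)=0$, and $\nu(x)>0$ if all entries of $x$ are positive.
\item[(A3)] There is $m\ge0$ such that, for all $i$, all $\theta\ge1$ and all $x,y\in[0,1]^n$ with $x\le\theta y$,
$$
0\le\partial_i\nu(x)\le\theta^m\big(1+m|x-y|\big)\,\partial_i\nu(y).
$$
\end{itemize}
After subtracting $\nu(0)$, both hold for nonconstant polynomials with nonnegative coefficients, and for every $\nu$ whose partial derivatives are positive and Lipschitz on $[0,1]^n$. They also hold for nonzero sums $\sum_ia_ix_i^{\gamma_i}$ with $a_i\ge0$ and $\gamma_i\ge1$.

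Let $\cR_0>1$, and let $\lambda>0$ be the root of $\cR(\lambda)=1$. Fix $\xi\ge0$ with $|\xi|=1$ and $\xi_1>0$, and consider the data
\begin{equation}\label{data}
(s_0,x_0,r_0)=(1-\ep,\ep\xi,0),\qquad 0<\ep<1 .
\end{equation}
We denote the optimal cost by $V_\ep(T)$. It is nondecreasing in $T$. We set
$$
V_\ep=\sup_TV_\ep(T),\qquad L=\frac1\lambda\log\frac1\ep,
$$
$$
T_\ep=\sup\{T_0\ge0:\text{ the optimal solution is unique for every }T\in(0,T_0)\}.
$$
The vectors $v=(\lambda-M)^{-1}\ee$ and $w=(\lambda-M^\top)^{-1}\bb$ satisfy $Av=\lambda v$ and $A^\top w=\lambda w$. All entries of $v$ are positive, $w_1=1$, and $w_i\ge\bb_i/(\lambda-m_{ii})$. Finally, let
$$
g=\frac v{w\cdot v},\qquad q=\max\{q_i:\bar u_i>0\},\qquad
G=\Bigg(\sum_{i:\ \bar u_i>0,\ q_i=q}\Big(\frac{g_i^q}{C_i}\Big)^{\frac1{q-1}}\Bigg)^{1-\frac1q}.
$$

\begin{theorem}\label{main}
Assume {\rm(A1)--(A3)} and $\cR_0>1$, and take the data \eqref{data}. Let $C_i>0$ and $q_i>1$ be arbitrary. Then $V=\lim_{\ep\to0}V_\ep$ exists in $(0,+\infty]$ and
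\begin{equation}\label{asym}
\lim_{\ep\to0}\frac{T_\ep-L}{L^{1-1/q}}=\frac G\lambda\,V^{1/q}.
\end{equation}
The limit $V$ is finite if and only if
\begin{equation}\label{fin}
\rho=0\quad\text{or}\quad\mu\ne0 .
\end{equation}
Under \eqref{fin} we have moreover:
\begin{enumerate}
\item for every small $\ep$ the problem with horizon $T_\ep$ has at least two optimal solutions, one with $s(T_\ep)=1-o(1)$ and one with $s(T_\ep)\le1/\cR_0+o(1)$;
\item for every large $T$ there is an $\ep$ for which the problem with horizon $T$ has at least two optimal solutions.
\end{enumerate}
\end{theorem}

The proof is completed in Section \ref{sec:proof}. In the rest of this section we use only (A1), (A2) and $\cR_0>1$. Constants may depend on the coefficients, on the cost and on $\xi$. They do not depend on $\ep$, on $T$, on the control, or on the level $\delta$ introduced below.

\subsection{A bound on the cost}
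Since $e^{tM}$ decays exponentially and $\nu(x)\lesssim|x|$,
\begin{equation}\label{xint}
\int_t^{t'}\nu(x)\,d\tau\lesssim\int_t^{t'}|x|\,d\tau\lesssim|x(t)|+\int_t^{t'}j\,d\tau .
\end{equation}
Suppose that \eqref{fin} holds. If $\rho=0$, put $Z=s$ and $\omega=1$. Otherwise put $\pi=(-M^\top)^{-1}\sigma$, $Z=s+r+\pi\cdot x$ and $\omega=1-\pi_1$. In this second case $\one-\pi=(-M^\top)^{-1}\mu$, so $0\le\pi\le\one$ and $\omega=\mu\cdot(-M)^{-1}\ee>0$. In both cases
\begin{equation}\label{Z}
s\le Z\le1,\qquad\dot Z=-\omega j,\qquad\int_0^T\big(|x|+Z-s\big)dt\lesssim1 .
\end{equation}
The last bound follows from $\int j\le1/\omega$, from \eqref{xint} and from $\rho\int r\le\int\sigma\cdot x$.

Taking $u=0$, we see that under \eqref{fin} there is $B>0$ with $V_\ep\le B$ for all $\ep$. We fix such a $B$. If \eqref{fin} fails, we fix an arbitrary $B>0$ and allow the constants to depend on it. We call a control \emph{moderate} if $\cE_T(u)\le B+2$. Controls are bounded, so a moderate control satisfies
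\begin{equation}\label{mod}
\int_0^T|u|^q\,dt\lesssim1,\qquad\int_t^{t'}|u|\,d\tau\lesssim(t'-t)^{1-1/q}.
\end{equation}

\subsection{The early phase}
Set
$$
Y(t)=\ep+\int_0^tj\,d\tau,\qquad W=w\cdot x>0,\qquad\zeta=\frac xW,\qquad b=\bb-s\beta=u+(1-s)\beta .
$$
Then $|x|+r\le1-s\le Y$ and $\dot x=Ax-(b\cdot x)\ee$. Consequently
\begin{equation}\label{Wz}
\frac d{dt}\log W=\lambda-b\cdot\zeta,\qquad
\dot\zeta=(A-\lambda)\zeta+(b\cdot\zeta)(\zeta-\ee).
\end{equation}
The vectors $\zeta-g$ and $\zeta-\ee$ lie in the $A$-invariant hyperplane $w^\perp$. Since $\lambda$ is simple and dominant, there is $\alpha>0$ such that $|e^{t(A-\lambda)}z|\lesssim e^{-2\alpha t}|z|$ for $z\in w^\perp$ and $t\ge0$. Moreover $\zeta_i\lesssim1$ whenever $\bb_i>0$, and $b_i=0$ for the other indices. Hence
\begin{equation}\label{bz}
0\le b\cdot\zeta\lesssim|u|+1-s,\qquad j\lesssim W .
\end{equation}

\begin{proposition}\label{early}
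There is $\delta_0\in(0,1/2)$ such that the following statements hold for every moderate control, whenever $Y(t_1)\le\delta_0$ and $0\le t\le\tau\le t_1$.
\begin{enumerate}
\item We have $W(t)\lesssim e^{-\lambda(\tau-t)/2}W(\tau)$, $Y(t)\asymp W(t)$, $|\zeta(t)|\lesssim1$ and $\int_0^tY\lesssim Y(t)$.
\item If $z:[t,t_1]\to w^\perp$ satisfies $|\dot z-(A-\lambda)z|\lesssim|b||z|+f$ with $f\ge0$, then
$$
|z(\tau)|\lesssim e^{-\alpha(\tau-t)}|z(t)|+\int_t^\tau e^{-\alpha(\tau-t')}f(t')\,dt'.
$$
\item We have $\big|\log W(t)-\lambda(t-L)+\int_0^tg\cdot u\big|\lesssim1+\int_0^t|u|^2$.
\item If $Y(t_1)=\delta\ge4\ep$, then $x(t_1)\gtrsim\delta\one$ and $\int_0^{t_1}\nu(x)\,dt\ge\gamma(\delta)$, where $\gamma(\delta)>0$ does not depend on $\ep$, $t_1$ or the control.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) For small $\delta_0$, \eqref{Wz} and \eqref{bz} give $\frac d{dt}\log W\ge\frac34\lambda-C|u|$. The first inequality follows from \eqref{mod}. It implies $Y(t)\lesssim W(0)+\int_0^tW\lesssim W(t)$, while $W\lesssim|x|\le Y$. The remaining assertions follow.

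(2) By (1) and \eqref{mod}, $\int_{t'}^\tau|b|\lesssim1+(\tau-t')^{1-1/q}$. Thus $\exp(C\int_{t'}^\tau|b|)\lesssim e^{\alpha(\tau-t')}$. It remains to use variation of constants and to apply Gronwall's inequality to $e^{2\alpha\tau}|z(\tau)|$.

(3) Assertion (2) with $z=\zeta-g$ and $f=|b|$ gives
\begin{equation}\label{zg}
|\zeta(t)-g|\lesssim e^{-\alpha t}+\int_0^te^{-\alpha(t-t')}|b(t')|\,dt' .
\end{equation}
By Young's convolution inequality, $\int_0^t|b||\zeta-g|\lesssim1+\int_0^t|b|^2$. Also $\int_0^t|b-u|\lesssim\int_0^tY\lesssim1$ and $\log W(0)=-\lambda L+O(1)$. Now integrate the first equation in \eqref{Wz}.

(4) Choose $\tau_1<\tau_2<\tau_3<\tau_4=t_1$ with $Y(\tau_l)=l\delta/4$. Since $\dot Y\lesssim\delta$, we have $\tau_{l+1}-\tau_l\gtrsim1$. By (1), $\tau_4-\tau_1\lesssim1$. For $t\in[\tau_3,\tau_4]$ it follows that
$$
x(t)\ge\int_{\tau_1}^{\tau_2}e^{(t-t')M}\ee\,j(t')\,dt'\gtrsim\delta\one .
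$$
We conclude by (A2).
\end{proof}

\subsection{The cost of postponing the outbreak}
Define $\Phi$ and $\bar T$, both depending on $\ep$, by
$$
\Phi(t)=\Big(\frac{\lambda(t-L)^+}{G\,L^{1-1/q}}\Big)^q,\qquad\Phi(\bar T)=B+1 .
$$
Note that $\bar T/L\to1$ as $\ep\to0$.

\begin{proposition}\label{delay}
The following estimates hold as $\ep\to0$, uniformly for $t\le\bar T$ and in the control:
\begin{enumerate}
\item if $u$ is moderate and $Y(t)\le\delta_0$, then $\cE_t(u)\ge\Phi(t)-o(1)$;
\item $V_\ep(t)\le\Phi(t)+o(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{mod}, $\int_0^t|u|^2$ is $O(1)$ if $q\le2$ and $O(L^{1-2/q})$ if $q>2$. As long as $Y(t)\le\delta_0$, Proposition \ref{early}(3) therefore gives
\begin{equation}\label{logW}
\log W(t)=\lambda(t-L)-\int_0^tg\cdot u\,d\tau+o(L^{1-1/q}).
\end{equation}
A component with $q_i<q$ contributes $O(L^{1-1/q_i})$ to the integral. H\"older's inequality for the other components yields
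$$
\int_0^tg\cdot u\,d\tau\le G\,\cE_t(u)^{1/q}\,\bar T^{1-1/q}+o(L^{1-1/q}).
$$
Since $W\lesssim1$, this proves (1).

For (2) we may assume that the horizon $T$ lies in $[L,\bar T]$, by monotonicity. The equality case of H\"older's inequality provides $u^*\ge0$, supported on the indices in the definition of $G$, with $g\cdot u^*=1$ and $\sum_iC_i(u_i^*)^q=G^{-q}$. Fix a small $\kappa>0$ and take the constant control
$$
u=\frac\lambda L\big(T-L+\kappa L^{1-1/q}\big)u^*,\qquad\text{so that}\qquad
\cE_T(u)=\frac TL\Big(\Phi(T)^{1/q}+\frac{\lambda\kappa}G\Big)^q .
$$
For small $\ep$ this control is admissible and moderate, and $g\cdot u<\lambda$. Hence, for $t\le T$,
$$
\lambda(t-L)-t\,g\cdot u\le\lambda(T-L)-T\,g\cdot u\le-\lambda\kappa L^{1-1/q}.
$$
By \eqref{logW} and Proposition \ref{early}(1), $Y=o(1)$ as long as $Y\le\delta_0$. Thus $Y$ never reaches $\delta_0$ on $[0,T]$, and $\int_0^T\nu(x)\,dt\lesssim Y(T)=o(1)$. Since $\kappa$ is arbitrarily small, (2) follows.
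\end{proof}

\subsection{The cost of an outbreak}

\begin{proposition}\label{outbreak}
Let $\delta\in(0,\delta_0]$ and $\kappa>0$. There is $R=R(\delta,\kappa)$ with the following property. Suppose that $4\ep\le\delta$, that $u$ is moderate, and that $Y(t_1)=\delta$ for some $t_1\le T-R$.
\begin{enumerate}
\item If \eqref{fin} holds, then $s(T)\le1/\cR_0+\kappa$ and $J_T(u)\ge V_\ep-\kappa$.
\item If \eqref{fin} fails, then $J_T(u)>B+2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $0<\kappa'\le\kappa$ and $s^*=1/\cR_0+\kappa'$. Define $\lambda^*>0$ by $s^*\cR(\lambda^*)=1$, and let $w^*=s^*(\lambda^*-M^\top)^{-1}\bb$. Then $w_1^*=1$, $w_i^*>0$ whenever $\bb_i>0$, and
$$
\frac d{dt}\,w^*\cdot x=\lambda^*w^*\cdot x+(s\beta-s^*\bb)\cdot x .
$$
While $Z\ge s^*$ we have $s\beta-s^*\bb\ge-u-(Z-s)\bb$, and so
$$
\frac d{dt}\log(w^*\cdot x)\ge\lambda^*-C(\kappa')\big(|u|+Z-s\big).
$$
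The function $w^*\cdot x$ is bounded, and $w^*\cdot x(t_1)\ge x_1(t_1)\gtrsim\delta$. By \eqref{Z} and \eqref{mod}, the inequality $Z\ge s^*$ cannot hold on all of $[t_1,t_1+R/2]$ if $R$ is large. Since $Z$ is nonincreasing, $s\le Z\le s^*$ on $[t_1+R/2,T]$. This proves the first assertion.

By \eqref{Z} there is $t_2\in[t_1+R/2,t_1+R]$ with $|x(t_2)|\lesssim1/R$. Replace the control by $0$ on $[t_2,+\infty)$. Along the new trajectory let $Q=\bb\cdot(-M)^{-1}x\ge0$ and $y(t)=\int_{t_2}^tj$. Since $j\le Z\,\bb\cdot x$ and $0<Z\le s^*-\omega y$,
$$
\dot Q=\cR_0j-\bb\cdot x\le\Big(\cR_0-\frac1Z\Big)j\le\cR_0^2\Big(Z-\frac1{\cR_0}\Big)j\le\cR_0^2(\kappa'-\omega y)\,\dot y .
$$
Integration gives $0\le C/R+\cR_0^2(\kappa'y-\omega y^2/2)$, so $y\lesssim\kappa'+R^{-1/2}$ at all times. By \eqref{xint}, the new control costs at most $J_T(u)+C(\kappa'+R^{-1/2})$ on any horizon, with $C$ independent of $\kappa'$. Choose first $\kappa'$ small and then $R$ large.

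(2) Here $\rho>0$ and $\mu=0$. Suppose that no $R$ works. We shift $t_1$ to $0$ and pass to the limit along a sequence $R\to+\infty$. This gives a trajectory on $[0,+\infty)$ with finite cost, $x_1(0)>0$ and $s+|x|+r=1$. The function $\nu(x(t))$ is Lipschitz and integrable, so it tends to $0$. Since $x(t+2)\gtrsim\one\int_t^{t+1}j$, (A2) implies $\int_t^{t+1}j\to0$. Hence $x\to0$, $r\to0$ and $s\to1$. By \eqref{Wz} and \eqref{bz}, eventually $\frac d{dt}\log W\ge\lambda/2-C|u|$. As $u\in L^q(0,+\infty)$, $W$ is unbounded, which is absurd.
\end{proof}

\begin{proposition}\label{limit}
Under \eqref{fin}, $V_\ep$ converges to some $V\in(0,B]$ as $\ep\to0$.
\end{proposition}

\begin{proof}
Fix a small $\delta<\delta_0$, a tolerance $\kappa>0$ and a large $R$. We let $\ep$ and $\wt\ep$ tend to $0$ independently. Let $u$ be optimal for $\ep$ and the horizon $\bar T+R$. Its cost is at most $B$, so $Y(\bar T)>\delta_0$ by Proposition \ref{delay}(1). Thus $Y(t_1)=\delta$ for some $t_1\le\bar T$, and $V_\ep\ge\gamma(\delta)$.

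Extend $u$ by $0$ to negative times. Consider the trajectory, marked by a tilde, that is driven by $u$ and starts from $(1-\wt\ep,\wt\ep\xi,0)$ at a time $t_0\le t_1$, possibly negative. For $t_0=t_1$ we have $\wt Y(t_1)=\wt\ep$. For very negative $t_0$, Proposition \ref{early}(1) forces $\wt Y(t_1)>\delta_0$. Recall that $\wt W\asymp\wt Y$ up to the level $\delta_0$ and that $W(t_1)\asymp\delta$. If $\delta$ is small, we can therefore choose $t_0$ by continuity so that
$$
\wt Y(t_1)\le\delta_0,\qquad\wt W(t_1)=W(t_1).
$$
The growth rates of $W$ and $\wt W$ are at most $\lambda$, so $S:=t_1-\max\{0,t_0\}\to+\infty$.

Let $D$ be the maximum on $[t_1-S,t_1]$ of the distance $\Delta$ between the two states. There $|\wt b-b|\lesssim D$. Apply Proposition \ref{early}(2) to $\wt\zeta-\zeta$ with $f=D$, and then use \eqref{Wz} and Proposition \ref{early}(1). On $[t_1-S/2,t_1]$ we obtain successively
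\begin{gather*}
|\wt\zeta-\zeta|\lesssim D+o(1),\qquad|\log(\wt W/W)|\lesssim(D+o(1))(t_1-t),\\
|\wt j-j|\lesssim\delta\,(D+o(1))\,e^{-\lambda(t_1-t)/4}.
\end{gather*}
Up to the time $t_1-S/2$ both states are within $o(1)$ of $(1,0,0)$. So \eqref{contr} gives $D\lesssim\delta D+o(1)$, and $D\to0$ if $\delta$ is small.

By Gronwall's inequality, $\Delta\to0$ uniformly on $[t_1-S,t_1+R]$. Before $t_1$ we also have $|\wt x|\lesssim e^{-\lambda(t_1-t)/2}$. The cost of the second trajectory on $[t_0,t_1+R]$ is therefore at most $V_\ep+o(1)$. On the other hand, $\wt Y(t_1)\ge c\delta$ with $c\in(0,1)$ independent of $R$. With $R=R(c\delta,\kappa)$, Proposition \ref{outbreak}(1) gives $V_{\wt\ep}\le V_\ep+\kappa+o(1)$. Hence $\limsup V_\ep\le\liminf V_\ep$.
\end{proof}

\section{Uniqueness of the optimal solution before the outbreak}\label{sec:uni}

We keep the notation and the convention on constants of Section \ref{sec:small}. The essential point of the next statement is that $\delta$ does not depend on the horizon.

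\begin{proposition}\label{uni}
Assume {\rm(A1)--(A3)} and $\cR_0>1$. If $\delta\in(0,\delta_0]$ is small enough, then for every $\ep$ and every $T$ there is at most one moderate optimal control with $Y(T)\le\delta$.
\end{proposition}

\begin{proof}
Let $u$ and $\wt u$ be two such controls. After exchanging them if necessary, we set
$$
h=\log\frac{\wt W(T)}{W(T)}\ge0,\qquad D=\|\wt u-u\|_\infty+\|\wt s-s\|_\infty,\qquad E(t)=e^{-\lambda(T-t)/4}.
$$
Bounds stated for one solution hold for both. By Proposition \ref{early}(1), $W\lesssim E^2\,W(T)\lesssim\delta E^2$. We shall repeatedly use
\begin{equation}\label{loglip}
|a-a'|\le\max\{a,a'\}\,|\log(a/a')|\qquad(a,a'>0).
\end{equation}

\smallskip
\emph{Step 1. The normalized evolution operator.} For $t\le\tau\le T$ let
$$
k(\tau,t)=\frac{W(t)}{W(\tau)}\,U(\tau,t)\ee\ge0 .
$$
Both $k(\cdot,t)$ and $\zeta$ solve the linear equation
\begin{equation}\label{y}
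\dot y=(A-\lambda)y+(b\cdot\zeta)y-(b\cdot y)\ee .
\end{equation}
Write $k=a\zeta+z$, with $a=w\cdot k$ and $z\in w^\perp$. At $\tau=t$ we have $a=1$ and $z=\ee-\zeta(t)$, and \eqref{y} becomes
\begin{equation}\label{az}
\dot a=-b\cdot z,\qquad\dot z=(A-\lambda)z+(b\cdot\zeta)z+(b\cdot z)(\zeta-\ee).
\end{equation}
Proposition \ref{early}(2) gives
\begin{equation}\label{kb}
|z|\lesssim e^{-\alpha(\tau-t)},\qquad|a-1|\lesssim\|b\|_\infty,\qquad|k|\lesssim1 .
\end{equation}
Now subtract the equations for the two solutions, noting that $|\wt b-b|\lesssim D$. Proposition \ref{early}(2) with $f=D$ gives $|\wt\zeta-\zeta|\lesssim D$. With $f=D|\wt z|$ it gives $|\wt z-z|\lesssim D(1+\tau-t)e^{-\alpha(\tau-t)}$. By \eqref{az}, $|\wt a-a|\lesssim D$. Thus
\begin{equation}\label{kd}
|\wt\zeta-\zeta|+|\wt k-k|\lesssim D .
\end{equation}

\smallskip
\emph{Step 2. A Volterra equation for the costate.} Let $\chi=W\eta$, so that $\psi=\chi s\zeta$. By \eqref{int},
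$$
p_s(t)=\int_t^T\chi\,\beta\cdot\zeta\,d\tau,\qquad p_r(t)=\int_t^T\big(1-e^{-\rho(\tau-t)}\big)\chi\,\beta\cdot\zeta\,d\tau .
$$
We insert these expressions into the formula for $p_1$ and use Fubini's theorem. This gives
\begin{equation}\label{volt}
\chi(t)=F(t)+\int_t^TN(t,\tau)\chi(\tau)\,d\tau,
\end{equation}
where
\begin{gather*}
F(t)=\sum_i\int_t^Tf_i(\tau,t)\,d\tau,\qquad f_i(\tau,t)=W(\tau)\,\partial_i\nu(x(\tau))\,k_i(\tau,t),\\
N(t,\tau)=(\beta\cdot\zeta)(\tau)\Big[\int_t^\tau W(t')\Big(\big(1-e^{-\rho(\tau-t')}\big)\sigma-(s\beta)(t')\Big)\cdot k(t',t)\,dt'-W(t)\Big].
\end{gather*}
By \eqref{kb}, $0\le F\lesssim\delta$ and $|N(t,\tau)|\lesssim\delta E(\tau)$. Since $\int_0^TE\lesssim1$, for small $\delta$ we get
\begin{equation}\label{chi}
\sup_{[t,T]}|\chi|\le2\sup_{[t,T]}F\lesssim\delta .
\end{equation}
Put $\delta_1=\delta+\delta^{1/(q-1)}$. By \eqref{law} and $1-s\le\delta$,
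\begin{equation}\label{small}
\|u\|_\infty+\|b\|_\infty+D\lesssim\delta_1 .
\end{equation}

\smallskip
\emph{Step 3. Ratios of the states.} Let $y$ be either $k(\cdot,t)$ or $\zeta$, with $t=0$ in the second case. The initial value $y(t)$ is $\ee$ or $\xi/(w\cdot\xi)$, and is the same for both solutions. By \eqref{zg}, \eqref{kb} and \eqref{small},
$$
|y(\tau)-g|\lesssim e^{-\alpha(\tau-t)}+\delta_1 .
$$
So $y_1\ge g_1/2$ once $\tau-t$ exceeds a constant. Before that time we use $\dot y_1\ge(m_{11}-\lambda)y_1$. We conclude that $y_1\asymp1$. For $i\ge2$,
$$
\dot y_i=-(\lambda-m_{ii}-b\cdot\zeta)\,y_i+\sum_{l<i}m_{il}y_l .
$$
The coefficient in parentheses is $\asymp1$, and it differs by $O(D)$ between the two solutions. Let $d_i=0$ if $y_i(t)>0$, and $d_i=1+\min\{d_l:l<i,\ m_{il}>0\}$ otherwise. We use variation of constants and induction on $i$, starting from \eqref{kd} for $i=1$. This gives
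\begin{equation}\label{ord}
y_i\asymp\min\{\tau-t,1\}^{d_i},\qquad|\wt y_i-y_i|\lesssim D\min\{\tau-t,1\}^{d_i}.
\end{equation}
Hence, for $\tau>t$,
\begin{equation}\label{ratio}
|\log(\wt\zeta_i/\zeta_i)|+|\log(\wt k_i/k_i)|\lesssim D .
\end{equation}
By \eqref{Wz} and \eqref{kd}, the derivative of $\log(\wt W/W)$ is $O(D)$. Therefore, at a time $\tau>0$,
\begin{equation}\label{Wr}
|\log(\wt W/W)-h|+|\log(\wt x_i/x_i)-h|\lesssim D(1+T-\tau).
\end{equation}
By \eqref{loglip}, $|\wt W-W|\lesssim\delta(h+D)E$. Since $x=W\zeta$ and $j=W(\bb-b)\cdot\zeta$, the same bound holds for $|\wt x-x|$ and $|\wt j-j|$. Using also \eqref{contr} and \eqref{kd}, we obtain
\begin{equation}\label{diff}
|\wt x-x|(\tau)+|\wt s-s|(\tau)+|\wt N-N|(t,\tau)\lesssim\delta(h+D)E(\tau).
\end{equation}

\smallskip
\emph{Step 4. Ratio of the source terms.} By (A3), each $\partial_i\nu$ vanishes either at all points with positive entries or at none. We drop the indices of the first kind from the sum defining $F$. By (A2) some index remains, so $F>0$ on $[0,T)$. By \eqref{ord}, $k_i(\tau,t')\lesssim k_i(\tau,t)$ for $t\le t'\le\tau$. Hence
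\begin{equation}\label{Fmon}
F(t')\lesssim F(t)\qquad(t\le t').
\end{equation}
We claim that
\begin{equation}\label{moment}
\sum_i\int_t^T(1+T-\tau)f_i(\tau,t)\,d\tau\lesssim F(t).
\end{equation}
This is obvious if $T-t\le2$. Otherwise, for $\tau\in[T-1,T]$ we have $W(\tau)\asymp W(T)$, and \eqref{ord} gives $k_i(\tau,t)\asymp1$ and $x(\tau)\asymp W(T)\one$. For these $\tau$, (A3) yields $f_i\asymp W(T)\,\partial_i\nu(x(T))$. For all $\tau$ we have $x(\tau)\lesssim x(T)$, so $f_i\lesssim E(\tau)^2\,W(T)\,\partial_i\nu(x(T))$. The two estimates prove \eqref{moment}.

Put $\theta=e^{CD(1+T-\tau)}$. Since $h\ge0$, \eqref{Wr} gives $x\le\theta\wt x$ and $\wt x\le e^h\theta x$ at the time $\tau$. We apply (A3) in both directions and use \eqref{ratio}--\eqref{diff}. The result is
$$
(1-C\delta)h-CD(1+T-\tau)\le\log(\wt f_i/f_i)\le Ch+CD(1+T-\tau).
$$
The positive term $h$ on the left comes from the factor $W$ in $f_i$. By Jensen's inequality,
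$$
\sum_i\int_t^T\frac{f_i}{F(t)}\log\frac{\wt f_i}{f_i}\,d\tau\le\log\frac{\wt F(t)}{F(t)}\le\sum_i\int_t^T\frac{\wt f_i}{\wt F(t)}\log\frac{\wt f_i}{f_i}\,d\tau .
$$
Together with \eqref{moment} for both solutions, this gives
\begin{equation}\label{Fr}
(1-C\delta)h-CD\le\log(\wt F/F)\le C(h+D)\qquad\text{on }[0,T).
\end{equation}

\smallskip
\emph{Step 5. Ratio of the costates.} The function $\varphi=\chi/F$ is bounded on $[0,T)$, by \eqref{chi} and \eqref{Fmon}. It solves
$$
\varphi(t)=1+\int_t^TP(t,\tau)\varphi(\tau)\,d\tau,\qquad P(t,\tau)=N(t,\tau)\frac{F(\tau)}{F(t)} .
$$
We have $|P|\lesssim\delta E(\tau)$. By \eqref{loglip}, \eqref{Fmon} and \eqref{Fr}, the quotients $F(\tau)/F(t)$ of the two solutions differ by $O(h+D)$. So \eqref{diff} gives $|\wt P-P|\lesssim\delta(h+D)E(\tau)$. For small $\delta$ it follows that $|\varphi-1|\lesssim\delta$ and $|\wt\varphi-\varphi|\lesssim\delta(h+D)$. Thus $\psi_i=\varphi Fs\zeta_i$ is positive on $(0,T)$, and there \eqref{ratio} and \eqref{Fr} yield
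\begin{equation}\label{psir}
\tfrac12h-CD\le\log(\wt\psi_i/\psi_i)\le C(h+D).
\end{equation}

\smallskip
\emph{Step 6. Conclusion.} If $\bar u_i>0$, then \eqref{law} implies
\begin{equation}\label{ur}
|\log(\wt u_i/u_i)|\le\frac1{q_i-1}\,|\log(\wt\psi_i/\psi_i)| .
\end{equation}
By \eqref{loglip}, \eqref{small} and \eqref{psir}, $|\wt u-u|\lesssim\delta_1(h+D)$. With \eqref{diff} we get $D\lesssim\delta_1(h+D)$. For small $\delta$ this means that
\begin{equation}\label{Dh}
D\lesssim\delta_1h .
\end{equation}
The left side of \eqref{psir} is then nonnegative. Therefore $\wt\psi\ge\psi$ and $\wt u\ge u$, so that
$$
(\wt s\wt\beta-s\beta)\cdot x\le|\wt s-s|\,\bb\cdot x\lesssim\delta hEW .
$$
Take the scalar product of \eqref{duh} at the time $T$ with $w$. By \eqref{kb} we have $0\le w\cdot\wt U(T,t)\ee\lesssim\wt W(T)/\wt W(t)$. Dividing by $W(T)$ and using \eqref{Wr}, we find
$$
h\le e^h-1\lesssim\delta h\int_0^Te^h\,\frac{W(t)}{\wt W(t)}\,E(t)\,dt\lesssim\delta h\int_0^Te^{CD(1+T-t)}E(t)\,dt .
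$$
By \eqref{small}, the last integral is bounded independently of $T$ when $\delta$ is small. Hence $h\lesssim\delta h$, and so $h=0$. Finally \eqref{Dh} gives $D=0$.
\end{proof}

On a short horizon a simpler version of this argument applies to general data.

\begin{theorem}\label{short}
Assume {\rm(A1)--(A3)}, with $\cR_0$ and the exponents $q_i>1$ arbitrary. For any initial data as in Section \ref{sec:oc} with $s_0>0$, the optimal solution is unique if $T$ is small enough.
\end{theorem}

\begin{proof}
Let $T\le1$, and allow the constants to depend on the data. Define $D$ as above, but take $W\equiv1$, so that $\zeta=x$, $k=U\ee$ and $\chi=\eta$. Equation \eqref{volt} is unchanged. We have $s\asymp x_1\asymp k_1\asymp1$. Gronwall's inequality gives \eqref{kd}, and \eqref{contr} gives $|\wt s-s|\lesssim TD$. In particular $|N|\lesssim1$ and $|\wt N-N|\lesssim D$.

The induction of Step 3, applied to $\dot y_i=\sum_{l\le i}m_{il}y_l$, gives \eqref{ord}, \eqref{ratio} and hence \eqref{Fmon}. By (A3), $|\log(\wt f_i/f_i)|\lesssim D$, so $|\log(\wt F/F)|\lesssim D$. As in Step 5, $|\varphi-1|\lesssim T$ and $|\wt\varphi-\varphi|\lesssim TD$ for small $T$. Thus $0<\psi_i\lesssim T$ and $|\log(\wt\psi_i/\psi_i)|\lesssim D$ on $(0,T)$. Now \eqref{ur} and \eqref{loglip} give $D\lesssim(T+T^{1/(q-1)})D$, so $D=0$.
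\end{proof}

\section{The maximal horizon of uniqueness}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $\delta$ as in Proposition \ref{uni}. Let $\ep$ be small, and let $u$ be optimal for a horizon $T\le\bar T$. By Proposition \ref{delay}(2), $J_T(u)\le\Phi(T)+o(1)\le B+2$, so $u$ is moderate. Suppose that $Y(t_1)=\delta$ for some $t_1\le T$. Propositions \ref{early}(4) and \ref{delay}(1) give
$$
\Phi(T)+o(1)\ge J_T(u)\ge\Phi(t_1)+\gamma(\delta)-o(1).
$$
The Lipschitz constant of $\Phi$ on $[0,\bar T]$ is $O(L^{1/q-1})$. Hence
\begin{equation}\label{gap}
T-t_1\gtrsim\gamma(\delta)L^{1-1/q}\to+\infty .
\end{equation}
For small $\ep$, Proposition \ref{outbreak} thus applies to every optimal control with $T\le\bar T$ and $Y(T)\ge\delta$.

\smallskip
\emph{The case where \eqref{fin} fails.} Proposition \ref{outbreak}(2) shows that $Y(T)<\delta$ for every optimal control with $T\le\bar T$. By Proposition \ref{uni}, $T_\ep\ge\bar T$, that is
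$$
\frac{T_\ep-L}{L^{1-1/q}}\ge\frac G\lambda(B+1)^{1/q}.
$$
By Proposition \ref{delay}(1), also $V_\ep\ge V_\ep(\bar T)\ge B+1-o(1)$. Since $B$ is arbitrary, $V_\ep\to+\infty$ and \eqref{asym} holds.

\smallskip
\emph{The case where \eqref{fin} holds.} The limit $V\in(0,B]$ exists by Proposition \ref{limit}. Take $0<\kappa<\min\{V,1\}$, and reduce $\delta$ and $\kappa$ so that $1/\cR_0+\kappa<1-\delta$. We apply Proposition \ref{delay}, and Proposition \ref{outbreak}(1) with tolerance $\kappa/2$. They show that there is $\ep_0>0$ such that, for $\ep\le\ep_0$ and $T\le\bar T$, every optimal solution is of one of two types:
\begin{enumerate}
\item[(I)] $Y(T)<\delta$, hence $s(T)>1-\delta$, and $\Phi(T)\le V+\kappa$;
\item[(II)] $s(T)\le1/\cR_0+\kappa$ and $\Phi(T)\ge V-\kappa$.
\end{enumerate}
Only type (I) occurs for $T\le L$, and only type (II) occurs for $T=\bar T$.

Let $\Omega_{\rm I}$ and $\Omega_{\rm II}$ be the sets of pairs $(\ep,T)$ in this region that admit an optimal solution of the respective type. They cover the region, and we claim that they are relatively closed. Let $(\ep_l,T_l)\to(\ep,T)$, and let $u_l$ be optimal controls of one type, extended by $0$. A subsequence converges weakly* to some $u$, and the states converge uniformly. For every control $u'$ we have
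$$
J_T(u)\le\liminf_lJ_{T_l}(u_l)\le\lim_lJ_{T_l}(u')=J_T(u'),
$$
where $J_{T_l}$ refers to the data with $\ep_l$. So $u$ is optimal. It has the same type as the $u_l$, because of the gap between the possible values of $s(T)$.

For fixed $\ep$, let $T'$ be the smallest horizon with $(\ep,T')\in\Omega_{\rm II}$. Then $L<T'\le\bar T$. For $T<T'$ all optimal solutions are of type (I), so there is only one by Proposition \ref{uni}. Since $\Omega_{\rm I}$ is closed, both types occur for $T=T'$. Hence
$$
T_\ep=T'\qquad\text{and}\qquad|\Phi(T_\ep)-V|\le\kappa .
$$
As $\delta$ and $\kappa$ can be taken arbitrarily small, this proves \eqref{asym} and assertion (1).

Finally, fix a large $T$. The values of $\ep$ with $L\le T\le\bar T$ form a compact interval contained in $(0,\ep_0]$. One endpoint admits only type (I) and the other only type (II). By connectedness, some $\ep$ in the interval admits both types. This proves (2).
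\end{proof}

\begin{remark}
Assumption (A3) entered only through Proposition \ref{uni}. Under (A1), (A2), $\cR_0>1$ and \eqref{fin} alone, assertion (2) still holds. Also, for small $\ep$ there is still a horizon with the asymptotics \eqref{asym} at which two optimal solutions exist.
\end{remark}

\begin{remark}
For the SIR model, where $n=1$, $\rho=0$ and $M=-\gamma$, we have $\lambda=\bb-\gamma$, $g=1$ and $G=C_1^{-1/q}$. The simulations in \cite{F} use $\bb=0.16$, $\gamma=0.06$ and, among others, the running cost $x^2+u^2$. For this problem Theorem \ref{main} gives
$$
T_\ep=L+\big(10\sqrt V+o(1)\big)\sqrt L,\qquad L=10\log(1/\ep),
$$
with two optimal solutions at $T_\ep$. So the restriction on the horizon cannot be removed from \cite[Theorem 5.2]{F}, even for a cost that is strictly convex in both the state and the control.
\end{remark}

\section{Conclusions and perspectives}

Under (A1)--(A3), for a supercritical epidemic with a small initial infection, the optimal solution remains unique beyond the time $L$ at which the uncontrolled outbreak takes place. If immunity is permanent or the disease causes deaths, uniqueness is first lost when the cost $\Phi(T)$ of postponing the outbreak reaches, up to $o(1)$, the cost $V$ of going through it. A subcritical epidemic with a small initial infection behaves differently: for $q_i\le2$ and a state cost with a bounded Lipschitz gradient, its optimal solution is unique on every horizon.

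Several questions remain open. Theorem \ref{main} is asymptotic, and we have not estimated how small $\ep$ must be. It does not say whether uniqueness returns for $T>T_\ep$. We also do not know whether uniqueness is ever lost for small $\ep$ when $\cR_0=1$, or for a fixed supercritical model with $\rho>0$ and $\mu=0$.

\end{document}
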